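# Quantised stability and tuning to criticality in unweighted neuromorphic networks with long-range interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed chain of noisy Wilson–Cowan units amplifies its fluctuations, and long-range links can make the units oscillate together. Here we ask whether wiring alone can bring such a network arbitrarily close to the onset of instability. We study the linear stability of the balanced state, for any number of identical symmetric units and for long-range links as strong as those of the chain. Let $r\ge50$ be the local coupling and $D$ the non-local one. If $D\ge(r^2+16)/((3+\sqrt5)r)$, every stable network has its Laplacian spectrum in $\{0,1,2\}$, and it has no backward link unless its first node receives an input. This bound on $D$ is sharp. At $r=50$, $D=10$, the growth rate of every network is either exactly $-1$ or larger than $0.04$. A second transition, set by a logarithmic capacity, occurs at smaller $D$. Above it the stable networks share finitely many eigenvalues, while below it they come arbitrarily close to criticality. We locate this transition exactly for networks of in-degree at most two, and within $16/r$ for unrestricted in-degree.

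## I. Introduction

Cortical activity shows large fluctuations, long correlations and collective rhythms. These features are often read as signs that neural circuits work close to an instability [1, 2]. In most models that point is reached by adjusting a continuous coupling. A circuit built from identical components has no such control, since only the placement of its connections can change.

A simple setting for this problem is a network of Wilson–Cowan units [3]. Fanelli et al. [4] showed that a directed chain of such units amplifies its own noise while remaining linearly stable. Apicella, Busiello, Scarpetta and Suweis [5] fixed the couplings and added random long-range links to the chain. They observed synchronised oscillations, and found that amplification improves when the first node has no incoming link. They determined the stability of the chain analytically and studied the long-range networks by simulation.

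This leaves a question. *At fixed couplings, can a choice of long-range links move the network gradually from the stable chain to the edge of instability?* Infinitely many wirings are available as the size grows, so one might expect every relaxation rate to be approximated.

Stability depends only on the Laplacian eigenvalues, by the usual master stability reduction [6]. Recent work studies where these eigenvalues can lie for weighted digraphs of fixed order [7], and when they are real [8]. For unweighted networks they are also algebraic integers. Nishikawa and Motter [9] used this fact to show that networks whose nonzero Laplacian eigenvalues all coincide have a quantised number of links. Closest to our approach, Kollár and Sarnak [10] applied Fekete's theorem [11] to show that a set containing the spectra of infinitely many cubic graphs has capacity at least one. In the converse direction, Fekete and Szegő [12] construct algebraic integers near sets of capacity at least one. Kim, Ormes and Roush [13] characterise the nonzero spectra of primitive integer matrices, proving the integer case of a conjecture of Boyle and Handelman [14].

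In this work we use these tools to treat the model of [5] with links of equal weight, at the level of linear stability. For $r\ge50$ and strong coupling, including the values simulated in [5], we find all the eigenvalues that a stable network can have, and the answer to the question is no. At weaker coupling the answer becomes yes, and we locate the change.

Section II defines the model. Section III A treats strong coupling and Section III B the transition to tunability. The proofs are in the Appendices.

## II. The Model

A *network* has nodes $1,\dots,\Omega$, the backbone links $i\to i+1$, and any set of long-range links $j\to i$ with $|i-j|\ge2$. All links have weight one, which is the case $d=1$ of [5]. A link $j\to i$ is *backward* if $j>i$. Set $A_{ij}=1$ if $j\to i$ is present and $A_{ij}=0$ otherwise. Let $k_i=\sum_jA_{ij}$ be the in-degree, and let
$$M=\operatorname{diag}(k_i)-A$$
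be the Laplacian.

As in the long-range study of [5], the patches have equal volumes and the equilibrium fraction is $p=1/2$. The excitatory and inhibitory concentrations then have the drift
$$\dot x_i=-x_i+f\big(-r(y_i-\tfrac12)-D[M(x-y)]_i\big),$$
$$\dot y_i=-y_i+f\big(r(x_i-\tfrac12)-D[M(x-y)]_i\big),$$
where $f(s)=1/(1+e^{-s})$ and $r,D>0$. In the linear noise approximation, fluctuations around the balanced state $x_i=y_i=1/2$ are governed by the Jacobian
$$J=I\otimes\begin{pmatrix}-1&-r/4\\ r/4&-1\end{pmatrix}-\frac D4\,M\otimes\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$
Triangularising $M$ shows that each of its eigenvalues $\mu$ gives two eigenvalues of $J$,
$$\lambda=-1\pm\sqrt{c(\mu-\beta)},\qquad c=\frac{rD}8,\quad\beta=\frac r{2D}.\tag{1}$$

Write $\rho(\mu)=\operatorname{Re}\sqrt{\mu-\beta}\ge0$. The *growth rate* of the network is
$$\alpha=-1+\sqrt c\,\max_{\mu\in\operatorname{spec}M}\rho(\mu),$$
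and an eigenvalue attaining the maximum is *leading*. The network is *stable* if $\alpha<0$, and its slowest mode then relaxes in a time $1/|\alpha|$. At given $r$ and $D$, we call a class of networks *tunable* if it contains stable networks with $\alpha$ arbitrarily close to $0$.

For $h>0$, the set $\{\rho\le h\}$ is the parabolic region
$$\Pi(h)=\{x+iy:\ y^2\le4h^2(v_h-x)\},\qquad v_h=\beta+h^2 .$$
By Gershgorin's theorem, a network of in-degree at most $k$ has its spectrum in the disc $\Delta_k=\{|\mu-k|\le k\}$. The relevant compact convex sets are therefore
$$K(h)=\Pi(h)\cap\{\operatorname{Re}\mu\ge0\},\qquad K_k(h)=\Pi(h)\cap\Delta_k .$$

The stability boundary corresponds to $h=c^{-1/2}$, and for this value we write $K$, $K_k$ and $v$. Explicitly,
$$v=\frac ac,\qquad a=1+\frac{r^2}{16},\qquad K=\frac1c\{x+iy:\ x\ge0,\ y^2\le4(a-x)\}.\tag{2}$$
A real eigenvalue is compatible with stability exactly when $\mu<v$.

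Let $\kappa=\kappa(r)$ be the logarithmic capacity of the set in braces, so that $\operatorname{cap}K=\kappa/c$. Finally, let $\varphi=(1+\sqrt5)/2$.

## III. Results

### A. Stable networks at strong coupling

The vertex $v$ equals $\varphi^2$ at the coupling
$$D_g=\frac{r^2+16}{(3+\sqrt5)\,r}.$$
For $r=50$ this is $9.610\ldots$, just below the value $D=10$ used in [5].

**Theorem 1.** *Let $r\ge50$.*

*(a) If $D\ge D_g$, every stable network has $\operatorname{spec}M\subset\{0,1,2\}$.*

*(b) If $D\ge D_g$, a network with $k_1=0$ is stable if and only if it has no backward link and all its in-degrees are smaller than $v$.*

*(c) If $D<D_g$, both conclusions fail: for every $\Omega\ge4$ there is a stable network with $k_1=0$, a backward link and the eigenvalue $\varphi^2$.*

*(d) If $r=50$ and $D=10$, every network has either $\alpha=-1$ or $\alpha>0.04$. The first case occurs exactly when $\operatorname{spec}M\subset\{0,1,2\}$.*

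At the parameters of (d), every stable network has the same spectral decay rate as the bare chain, whatever its size. By (1), its eigenfrequencies can only be $12.5$, $9.68\ldots$ and $5.59\ldots$.

Part (b) allows arbitrary other links. Thus, if the first node has no input, the instability caused by one backward link cannot be repaired anywhere else in the network. The hypothesis $k_1=0$ is needed here. Whenever $v>2$, and in particular at $r=50$, $D=10$, there are arbitrarily large strongly connected stable networks with spectrum $\{0,2\}$. They are suitably numbered de Bruijn graphs (Appendix B).

### B. Tuning to criticality by long-range interactions

To obtain tunability we need networks with prescribed eigenvalues, and the rest of their spectrum must stay inside the stability region.

**Proposition 2.** *Let $k\ge2$ be an integer, and let $F$ be a monic integer polynomial whose roots lie in the interior of $\Delta_k$. There is a strongly connected network of in-degree at most $k$ whose spectrum contains the roots of $F$ and is otherwise contained in*
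$$Z_k=\{0,1,k\}\quad(k\ge3),\qquad Z_2=\{0,\varphi^{-2},2,\varphi^2\}.$$

This leads to a criterion for approaching any given growth rate.

**Theorem 3.** *Let $r,D,h>0$, let $k\ge2$ be an integer, and put $\alpha_h=-1+\sqrt c\,h$.*

*(a) If $\operatorname{cap}K(h)<1$, there is $\delta>0$ such that the eigenvalues of all networks with $\alpha\le\alpha_h+\delta$ form a finite set. The same holds for the networks of in-degree at most $k$ if $\operatorname{cap}K_k(h)<1$.*

*(b) Suppose $\operatorname{cap}K_k(h)>1$ and $v_h>\max(k,\varphi^2)$. Let $\mu_0$ be a point of $\partial\Pi(h)$ interior to $\Delta_k$. For every $\varepsilon>0$ there is a strongly connected network of in-degree at most $k$ with $\alpha_h-\varepsilon<\alpha<\alpha_h$, all of whose leading eigenvalues are within $\varepsilon$ of $\mu_0$ or $\bar\mu_0$.*

We now express the criterion in terms of the coupling. Define
$$D_+=\frac{8\kappa}r,\qquad D_2=\sup\{D:\operatorname{cap}K_2>1\}.$$

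**Theorem 4.**

*(a) For any $r$, if $D>D_+$ the stable networks share a finite set of eigenvalues, so the class of all networks is not tunable.*

*(b) Let $r\ge50$. The class of all networks is tunable for $0<D<D_2$. The networks of in-degree at most two are tunable for $2a/r<D<D_2$, and are not tunable for $D>D_2$.*

*(c) For $r\ge50$,*
$$\max\Big\{D_+-\frac{16}r,\ \frac{2(a+2\sqrt a)}r\Big\}\le D_2\le D_+<D_g .$$
*Moreover $D_+=r/8+O(r^{1/3})$ as $r\to\infty$.*

*(d) For any $r$, the growth rates of networks are dense in $[-1,\infty)$ if and only if $D\le r/8$.*

Table I collects the regimes.

| Coupling | Eigenvalues of stable networks | Stable feedback with $k_1=0$ | Tunable |
|---|---|---|---|
| $D\ge D_g$ | within $\{0,1,2\}$ | no | no |
| $D_+<D<D_g$ | finitely many, some irrational | yes | no |
| $D<D_2$ | infinitely many | yes | yes |

*Table I. Regimes for $r\ge50$ and unrestricted in-degree. The omitted interval $[D_2,D_+]$ has length at most $16/r$.*

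In the tunable regime the frequency can be chosen too. A marginal mode of frequency $\omega$ corresponds to $\mu_0=(a-\omega^2+2i\omega)/c$, which is interior to $\Delta_2$ when
$$4\omega^2<(a-\omega^2)(4c-a+\omega^2).$$
For $r=50$, Theorem 4(c) gives $D_2>7.29$. At $D=7$ the inequality holds for $0\le\omega\le12.39$. Networks with at most two inputs per node can therefore be made arbitrarily weakly damped, at a frequency arbitrarily close to any value in this band.

## IV. Discussion and Conclusion

Whether wiring can replace a continuous control parameter depends on the coupling. The eigenvalues of an unweighted network come in complete sets of algebraic conjugates. When the stability region is small, placing one eigenvalue just inside its boundary forces a conjugate outside it. When the region is large enough, this obstruction disappears, and sparse networks containing the backbone can approach the boundary.

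Theorem 1 also bears on the role of the first node noticed in [5]. At $r=50$, $D=10$ and $d=1$, every network with $k_1=0$ and a backward link has an unstable balanced state. Large oscillations in such a network cannot be described as linear amplification of noise around a stable balanced state. If long-range links are drawn independently with probability $P$, conditionally on $k_1=0$, the probability of stability is at most $(1-P)^{\binom{\Omega-2}2}$. For $\Omega=10$ and $P=0.1$ this is below $5.3\%$.

Our results concern linear stability and do not describe the attractor reached when $\alpha>0$. We give no bound on the size of the nearly critical networks. For unrestricted in-degree we have not decided tunability in $[D_2,D_+]$.

Equal weights also matter. If the long-range weight is a fraction $d=s/q$, then $qM$ is an integer matrix, and the proof of Theorem 4(a) applies for $D>qD_+$. At $r=50$, $D=10$ this covers no $d<1$, and we make no claim about that case.

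## Appendix A: Stability conditions at strong coupling

We use the classical method of auxiliary integer polynomials (see, e.g., [15]). Put
$$R=\Big\{x+iy:\ 0\le x\le2.62,\ y^2\le\frac{2.62-x}{15}\Big\},$$
$$Q(\mu)=\mu^6(\mu-1)^2(\mu-2)^5(\mu^2-3\mu+1)^3 .$$

**Lemma 5.** *$|Q|<1$ on $R$. Consequently $\operatorname{cap}R<1$, and an algebraic integer whose conjugates all lie in $R$ belongs to $\{0,1,2,\varphi^{-2},\varphi^2\}$.*

*Proof.* The roots $m=0,1,2,\varphi^{-2},\varphi^2$ of $Q$ have multiplicities $n_m=6,2,5,3,3$. For $x+iy\in R$,
$$|x+iy-m|^2\le q_m(x):=(x-m)^2+\frac{2.62-x}{15}.$$
It suffices to show that $\Phi=\sum_mn_m\log q_m$ is negative on $[0,2.62]$.

Since $q_m(x_0+u)=q_m(x_0)+q_m'(x_0)u+u^2$ and $\log(1+t)\le t$,
$$\Phi(x_0+u)\le\Phi(x_0)+\Phi'(x_0)u+S(x_0)u^2,\qquad S=\sum_m\frac{n_m}{q_m}.\tag{3}$$
The right side is convex in $u$, so on an interval it is largest at an endpoint. Table II covers $[0,2.62]$ by nine intervals. Rounding its three middle numerical columns changes the right side of (3) by less than $0.005$, while every bound is below $-0.2$.

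| Interval | $x_0$ | $\Phi(x_0)$ | $\Phi'(x_0)$ | $S(x_0)$ | Upper bound for (3) |
|---|---|---|---|---|---|
| [0, 0.4] | 0 | −0.565 | −20.72 | 47.04 | −0.56 |
| [0.4, 0.9] | 0.7 | −3.355 | 3.87 | 35.51 | −1.15 |
| [0.9, 1.25] | 1.1 | −2.044 | 4.71 | 34.14 | −0.56 |
| [1.25, 1.5] | 1.4 | −0.974 | 0.25 | 27.16 | −0.39 |
| [1.5, 1.9] | 1.6 | −1.676 | −7.69 | 33.54 | −0.56 |
| [1.9, 2.2] | 2 | −7.115 | −4.17 | 132.59 | −2.64 |
| [2.2, 2.38] | 2.3 | −2.257 | 17.88 | 72.51 | −0.35 |
| [2.38, 2.5] | 2.45 | −0.773 | −0.70 | 101.84 | −0.22 |
| [2.5, 2.62] | 2.5 | −1.093 | −13.21 | 158.68 | −0.39 |

*Table II. Verification that $\Phi<0$, with natural logarithms.*

Since $Q$ is monic of degree $19$, we get $\operatorname{cap}R\le\max_R|Q|^{1/19}<1$. If all conjugates of an algebraic integer $\mu$ lie in $R$, the product of $Q$ over them is an integer of modulus less than one. It is therefore zero, and so $Q(\mu)=0$. ∎

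For $r\ge50$ we have $a\ge157.25$. If also $v\le2.62$, then $4/c=4v/a\le10.48/157.25<1/15$. Hence
$$K\subset R\qquad\text{whenever }r\ge50\text{ and }v\le2.62 .\tag{4}$$

**Proof of Theorem 1.**

(a) The characteristic polynomial of $M$ is monic with integer coefficients, so the spectrum is a union of complete conjugate sets of algebraic integers. For $D\ge D_g$ we have $v\le\varphi^2<2.62$. A stable network has its spectrum in $K\cap\{\operatorname{Re}\mu<v\}$. By (4) and Lemma 5, its eigenvalues lie in $\{0,1,2,\varphi^{-2},\varphi^2\}$. The value $\varphi^2$ is excluded by $\operatorname{Re}\mu<v$, and this excludes its conjugate $\varphi^{-2}$.

(b) Without backward links $M$ is triangular with eigenvalues $k_i$, so the network is stable exactly when every $k_i<v$. It remains to show that a stable network with $k_1=0$ has no backward link.

First, $0$ is an algebraically simple eigenvalue. The first row of $M$ vanishes, so it suffices to show that the block on the nodes $2,\dots,\Omega$ is nonsingular. Extend a null vector $w$ of this block by $w_1=0$. Each $w_i$ with $i\ge2$ is the mean of its values at the in-neighbours of $i$. If $|w_i|$ is maximal, all these values equal $w_i$, and in particular $w_{i-1}=w_i$. Descending the backbone gives $w=0$.

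By (a) and the simplicity of $0$,
$$2=\operatorname{tr}\,(M-I)(M-2I)=\sum_i(k_i-1)(k_i-2)+\operatorname{tr}A^2 .$$
All terms on the right are nonnegative, and node $1$ already contributes $2$. Thus $k_i\in\{1,2\}$ for $i\ge2$, and the matrix $T=2I-M$ is nonnegative.

The eigenvalues of $T$ are $2$ once, $1$ with some multiplicity $m$, and otherwise $0$. Hence $\operatorname{tr}T^n=2^n+m$ for all $n\ge1$. The case $n=1$ shows that exactly $m$ diagonal entries of $T$ equal $1$. Therefore
$$\operatorname{tr}T^n=\sum_iT_{ii}^{\,n}\qquad(n\ge1).$$
A directed cycle of length $n$ in the network would add a positive term to the left side only. So there is no cycle, whereas any backward link forms one with the backbone.

(c) Add the links $2\to4$ and $4\to2$ to the backbone. The block of $M$ on the nodes $2,3,4$ is
$$\begin{pmatrix}2&0&-1\\-1&1&0\\-1&-1&2\end{pmatrix},$$
with characteristic polynomial $(\mu-2)(\mu^2-3\mu+1)$. The other nodes contribute only the eigenvalues $0$ and $1$. All eigenvalues are real and at most $\varphi^2<v$, so the network is stable.

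(d) Here $c=62.5$ and $\beta=2.5$. If $\alpha\le0.04$, the spectrum lies in $K(h)$ with $h^2=1.04^2/62.5$. We have $v_h<2.518$ and $4h^2v_h<0.1743<2.62/15$. Comparing the two linear bounds on $y^2$ at $x=0$ and $x=v_h$ gives $K(h)\subset R$. Since $v_h<\varphi^2$, the argument of (a) gives $\operatorname{spec}M\subset\{0,1,2\}$. Conversely, these three values are below $\beta$, so such a spectrum gives $\alpha=-1$. ∎

## Appendix B: Networks with prescribed eigenvalues

For a finite list $\Lambda$ of complex numbers, the $n$-th net trace is
$$\operatorname{tr}_n\Lambda=\sum_{j\mid n}\operatorname{Mob}(n/j)\sum_{\lambda\in\Lambda}\lambda^j,$$
where $\operatorname{Mob}$ is the Möbius function. For the adjacency spectrum of a directed multigraph, it counts the closed walks of length $n$ that are not repetitions of a shorter one.

**Theorem (Kim–Ormes–Roush [13]).** *A list $\Lambda=(\lambda_1,\dots,\lambda_s)$ of nonzero complex numbers, ordered by decreasing modulus, is the nonzero spectrum of a primitive nonnegative integer matrix if and only if $\prod_i(1-\lambda_it)\in\mathbb Z[t]$, $\lambda_1$ is positive and exceeds $|\lambda_i|$ for $i\ge2$, and $\operatorname{tr}_n\Lambda\ge0$ for all $n\ge1$.*

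The next lemma converts such a matrix into a network in the sense of Section II.

**Lemma 6.** *Let $H$ be a strongly connected directed multigraph, with loops allowed, whose Perron eigenvalue is an integer $k\ge2$. There are arbitrarily large strongly connected networks of in-degree at most $k$ for which $kI-M$ has the same nonzero spectrum as the adjacency matrix of $H$.*

*Proof.* **Step 1: making the degrees equal.** This is the state splitting argument of Marcus [16]. Since $k$ is an integer, there is a Perron eigenvector $w$ with positive integer entries. It satisfies
$$\sum_{e\text{ leaving }u}w(\operatorname{head}e)=k\,w(u)$$
at every vertex $u$.

Suppose $w$ is not constant. Some vertex $u$ of maximal weight has an edge to a vertex of smaller weight, so $u$ has more than $k$ outgoing edges. Among any $k$ of them, the pigeonhole principle gives a nonempty subset whose head weights sum to a multiple $kw'$ of $k$.

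Replace $u$ by two vertices $u'$ and $u''$. Give that subset of outgoing edges to $u'$ and the others to $u''$. Replace each edge entering $u$, loops included, by one copy entering $u'$ and one entering $u''$. The weights $w(u')=w'$ and $w(u'')=w(u)-w'$ are positive integers and again give an eigenvector.

This operation preserves strong connectivity. It preserves the nonzero spectrum, because the old and new adjacency matrices have the forms $XY$ and $YX$. Both new vertices have the in-degree of $u$, and the other in-degrees do not change.

The total weight is fixed while the number of vertices grows, so the process stops. Then $w$ is constant and every out-degree is $k$. Applying the same process to the reversed graph makes every in-degree $k$ and keeps the out-degrees. Call the result $H_0$.

**Step 2: line digraphs.** The line digraph $\mathcal L(G)$ has the edges of $G$ as vertices, with an edge $e\to e'$ when $e'$ starts where $e$ ends. It has no multiple edges. Passing to it preserves strong connectivity, constant in- and out-degree $k$, and the nonzero spectrum. Put $H_j=\mathcal L^j(H_0)$. Replacing $H_0$ by one of these iterates makes the final network as large as we wish.

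The model forbids the links $i+1\to i$, so we must control *digons*, that is, pairs of opposite edges between distinct vertices. If $G$ has no multiple edges, two vertices of $\mathcal L(G)$ span a digon exactly when, as edges of $G$, they form a digon. Hence the digons of $H_j$ are vertex-disjoint for $j\ge2$.

For each vertex $u$ of $H_2$, the graph $H_3$ joins all $k$ edges entering $u$ to all $k$ edges leaving $u$. These complete bipartite pieces partition the edges of $H_3$, and each contains at most one digon edge. Since $k\ge2$, each piece remains weakly connected when that edge is removed. Thus $H_3$ without its digon edges is weakly connected. Its in- and out-degrees agree at each vertex, so it is strongly connected.

The line digraph of this graph is the subgraph of $H_4$ induced on the set $W$ of vertices lying on no digon. That subgraph is therefore connected. Moreover, an edge of $H_4$ with neither end in $W$ is a digon edge, because the digons of $H_3$ are vertex-disjoint.

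**Step 3: finding the backbone.** At every vertex of $H_4$, pair the incoming edges with the outgoing edges, never pairing the two edges of a digon. This is possible because $k\ge2$. The pairing splits the edges into closed trails. Choose a pairing with the fewest trails.

If two different trails passed through a vertex of $W$, exchanging their continuations there would merge them. As $W$ induces a connected subgraph, a single trail contains every edge touching $W$. Any other edge is a digon edge. Its successor is not a digon edge, so it touches $W$ and lies on that trail. There is therefore only one trail, an Euler circuit in which no two consecutive edges form a digon.

This circuit is a Hamiltonian cycle of $H_5$, and none of its edges has its reverse in $H_5$. Number the vertices of $H_5$ along the cycle and delete the loops. The result is a strongly connected network of in-degree at most $k$. Deleting a loop lowers the in-degree by one, so $kI-M$ is the adjacency matrix of $H_5$, up to transposition. ∎

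If $H$ is one vertex with two loops, its iterated line digraphs are the binary de Bruijn graphs. Lemma 6 then gives the networks with spectrum $\{0,2\}$ mentioned in Section III A.

**Proof of Proposition 2.** Let $\Lambda$ be the list of nonzero numbers $k-\mu$, as $\mu$ runs over the roots of $F$. They have modulus less than $k$, and $\prod_{\lambda\in\Lambda}(1-\lambda t)\in\mathbb Z[t]$.

Put $\Gamma=(k-1)$ if $k\ge3$, and $\Gamma=(\varphi,-1/\varphi)$ if $k=2$. These are the spectra of the matrices $(k-1)$ and $\begin{pmatrix}1&1\\1&0\end{pmatrix}$. Both multigraphs have, for every $n$, a closed walk of length $n$ that is not a repetition. Hence $\operatorname{tr}_n\Gamma\ge1$ for all $n$.

Consider the list made of $k$, $\Lambda$ and $b$ copies of $\Gamma$. Its net traces are
$$\operatorname{tr}_n(k,\Lambda)+b\operatorname{tr}_n\Gamma .$$
The first term is $k^n(1+o(1))$, so it is negative for only finitely many $n$. For large $b$ all net traces are therefore nonnegative. The other two conditions of the Kim–Ormes–Roush theorem hold by construction.

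That theorem gives a strongly connected multigraph with this nonzero spectrum, and we apply Lemma 6 to it. The resulting Laplacian has the eigenvalues $0$, $k-\lambda$ for $\lambda$ in $\Lambda$ or $\Gamma$, and otherwise only $k$. Taking the network large ensures that $k$ does occur, in case it is a root of $F$. ∎

## Appendix C: The capacity threshold

We use two classical theorems. In both, $E$ is compact and symmetric about the real axis, and a *conjugate set* is the full set of conjugates of an algebraic integer.

- **Fekete [11].** If $\operatorname{cap}E<1$, some open neighbourhood of $E$ contains only finitely many conjugate sets.
- **Fekete–Szegő [12].** If $\operatorname{cap}E\ge1$, every open neighbourhood of $E$ contains infinitely many conjugate sets.

Capacity is monotone and scales linearly under homotheties. A segment has capacity one quarter of its length, and an ellipse has capacity half the sum of its semi-axes [17]. We also need strict monotonicity in the following form.

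**(S)** *Let $C$ be compact and convex with positive capacity. If a compact set $E\supset C$ contains a disc disjoint from $C$, then $\operatorname{cap}E>\operatorname{cap}C$.*

Otherwise the equilibrium measure $\nu$ of $C$ would also be that of $E$. By Frostman's theorem, $\int\log|z-w|\,d\nu(w)$ would equal $\log\operatorname{cap}C$ quasi-everywhere on the disc. But this potential is strictly larger outside $C$, by the maximum principle.

**Proof of Theorem 3.**

(a) The compact sets $K(h')$ decrease to $K(h)$ as $h'\downarrow h$. For some $h'>h$, the set $K(h')$ therefore lies in the neighbourhood given by Fekete's theorem. The spectrum of a network with $\alpha\le\alpha_{h'}$ is a union of conjugate sets in $K(h')$, and there are only finitely many of these. The same argument applies to $K_k$.

(b) Let $U$ be the interior of $K_k(h)$. It contains the point $1$, and $\rho<h$ on it. Write $\sigma_t$ for the homothety with centre $1$ and ratio $t$, and put
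$$C=\sigma_tK_k(h),\qquad t=1/\operatorname{cap}K_k(h)<1 .$$
Then $C$ is a compact convex subset of $U$ of capacity one, with $1$ in its interior.

The points of $Z_k$ are real and smaller than $v_h$. Hence $h_1=\max_{C\cup Z_k}\rho$ is smaller than $h$. Since $\mu_0\in\overline U$ and $\rho(\mu_0)=h$, there is an open disc $B\subset U$, within distance $\varepsilon$ of $\mu_0$, on which
$$\rho>\max\{h_1,\ h-\varepsilon/\sqrt c\}.\tag{5}$$
In particular $B$ is disjoint from $C$.

Take a closed disc $B_1\subset B$, and let an asterisk denote reflection in the real axis. By (S), the set $E=C\cup B_1\cup B_1^*$ has capacity greater than one. Choose $s<1$ so close to $1$ that $\operatorname{cap}\sigma_sE\ge1$ and $\sigma_sB_1\subset B$. Then choose $s'$ with $s<s'<1$.

The open set
$$\operatorname{int}(\sigma_{s'}C)\cup B\cup B^*$$
is a neighbourhood of $\sigma_sE$, so it contains infinitely many conjugate sets. Only finitely many of them lie in $\sigma_{s'}C$, whose capacity is $s'<1$. One of them therefore meets $B\cup B^*$.

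Apply Proposition 2 to its minimal polynomial. The spectrum of the resulting network lies in $C\cup Z_k\cup B\cup B^*$ and meets $B\cup B^*$. By (5), all its leading eigenvalues lie in $B\cup B^*$, and $\alpha_h-\varepsilon<\alpha<\alpha_h$. ∎

The following case is used twice below. If $v_h\ge4$, take $k=\lceil v_h\rceil-1$. Then $3\le k<v_h<2k$, and $K_k(h)$ contains the segment $[0,v_h]$ together with a disc disjoint from it. By (S), $\operatorname{cap}K_k(h)>v_h/4\ge1$. Theorem 3(b) with $\mu_0=v_h$ gives
$$v_h\ge4\ \Longrightarrow\ \alpha_h\text{ is a limit of smaller growth rates.}\tag{6}$$

**Proof of Theorem 4.** By (2), the sets $K$ and $K_2$ shrink as $D$ grows. Also, $v<4$ is equivalent to $D>2a/r$.

(a) If $D>D_+$, then $\operatorname{cap}K=\kappa/c<1$, and Theorem 3(a) applies with $\alpha_h=0$.

(c) Since $K_2\subset K$, we have $D_2\le D_+$. At $D=D_g$, equation (4) and Lemma 5 give $\operatorname{cap}K<1$, so $D_+<D_g$.

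For the lower bounds on $D_2$, let $v<4$, so that $c>a/4>4$. The ellipse
$$y^2\le\frac4a\,x(v-x)$$
lies in $K$, because $x/a\le1/c$ for $x\le v$. It lies in $\Delta_2=\{y^2\le x(4-x)\}$, because $a\ge4$ and $v<4$. Its semi-axes are $v/2$ and $v/\sqrt a$, so
$$\operatorname{cap}K_2\ge\frac{a+2\sqrt a}{4c}.$$
This exceeds one for $2a/r<D<2(a+2\sqrt a)/r$, which gives the second lower bound.

Next put $\theta=4/(3c)$ and shrink $K$ towards its vertex $v$ by the factor $1-\theta$. The image lies in $K\cap\{x\ge\theta v\}$. The concave function $g(x)=x(4-x)-3\theta(v-x)$ satisfies
$$g(\theta v)=\theta v(1+3\theta-\theta v)>0,\qquad g(v)=v(4-v)>0 .$$
On $K$ we have $y^2\le3\theta(v-x)$, so the image also lies in $\Delta_2$. Hence $\operatorname{cap}K_2\ge(1-\theta)\kappa/c$.

At $D=D_+-16/r$ we have $\kappa=c+2$, and this bound becomes
$$\Big(1-\frac4{3c}\Big)\Big(1+\frac2c\Big)=1+\frac{2(c-4)}{3c^2}>1 .$$
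Thus $D_2\ge D_+-16/r$ whenever $D_+-16/r>2a/r$. In the remaining case this inequality already follows from the second lower bound.

For the asymptotics, $cK$ contains $[0,a]$. For each $s>0$ it is contained in the ellipse $y^2\le4(x+sa)(a-x)/(sa)$. Therefore
$$\frac a4\le\kappa\le(1+s)\Big(\frac a4+\frac12\sqrt{\frac as}\Big).$$
Taking $s=a^{-1/3}$ gives $\kappa=a/4+O(a^{2/3})$, that is, $D_+=r/8+O(r^{1/3})$.

(b) If $v\ge4$, tunability follows from (6).

If $2a/r<D<D_2$, then $\operatorname{cap}K_2>1$. By (4) and Lemma 5 this forces $v>2.62>\varphi^2$. Theorem 3(b), with $k=2$ and $\mu_0=v$, shows that the networks of in-degree at most two are tunable.

If $D>D_2$, choose $D'$ with $D_2<D'<D$. At $D'$ we have $\operatorname{cap}K_2\le1$, and $v<4$ by (c). The set $K_2$ at $D'$ contains a small disc centred on the real axis between the two vertices, and this disc is disjoint from $K_2$ at $D$. By (S), $\operatorname{cap}K_2<1$ at $D$. Theorem 3(a) now excludes tunability for in-degree at most two.

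(d) If $D\le r/8$, then $\beta\ge4$, so (6) applies to every $h>0$. The numbers $\alpha_h$ fill $(-1,\infty)$, which proves density.

If $D>r/8$, the sets $K(h)$ decrease, as $h\downarrow0$, to the segment $[0,\beta]$, of capacity $\beta/4<1$. By Fekete's theorem only finitely many growth rates lie in some neighbourhood of $-1$, so they are not dense. ∎
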